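\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\BNm}{\langle B_N\rangle}
\newcommand{\cB}{{\cal B}}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}
\title{Bias of the Jarzynski free-energy estimator: one elementary proof for all regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formulas of Palassini and Ritort for the mean bias of the Jarzynski estimator from $N$ work measurements, for work distributions with a compressed-exponential lower tail. Adding Gumbel noise to the measurements turns the estimator into a maximum of independent variables, whose mean follows from convexity and dominated convergence. The scaling limit, the extreme-value correction and the critical correction all come from this one calculation, with errors that are uniform in the width of the distribution. No result on the Random Energy Model is used.
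\end{abstract}

\maketitle

Equilibrium free-energy differences can be extracted from irreversible processes through the Jarzynski equality (JE), $\la e^{-W}\ra=e^{-\Delta F}$, where $W$ is the work in units of $k_BT$ \cite{JE}. With $N$ independent measurements one forms
\begin{equation}
\Delta F_N=-\log\frac1N\sum_{i=1}^N e^{-W_i},
\end{equation}
and the problem is to find the mean of the bias $B_N=\Delta F_N-\Delta F$. Expansions in $1/N$ \cite{ZW,gore} do so only once the bias is already small.

Palassini and Ritort (PR) \cite{PR} obtained formulas that cover large bias, by three separate arguments. They took the leading term from the known free energy of the Random Energy Model (REM) \cite{derrida,BM,BBM}. They computed its correction by an extreme-value approximation deep in the glass phase, and near the transition by extending the traveling-wave calculation of Cook and Derrida \cite{cook} (see also \cite{scope}). For Gaussian energies, the low-temperature corrections go back to Derrida \cite{derrida} and were developed systematically in Ref.~\cite{DM}. The rigorous fluctuation theory \cite{BKL,BBM} proceeds phase by phase, through limit laws for sums and Poisson processes. Convergence in law at fixed temperature, however, does not by itself determine the mean bias or the crossover between the phases.

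In this Letter, we prove the three formulas of PR together. We start from the classical Gumbel-max identity (see, e.g., \cite{HJ}). The distribution function of the resulting maximum is the generating function used in Refs.~\cite{derrida,DS,cook}, so this object is not new. The simplification lies in averaging over the work first and over the Gumbel noise last, as in Breiman's argument for the tail of a product \cite{breiman}. The work distribution then enters through one function, independent of the width, which convexity controls on the whole real line.

We consider the class of work distributions of PR, namely $W=W_c-\Omega X$, where $\Omega>0$ is the width and $X$ has a fixed law with $\la|X|\ra<\infty$ and density
\begin{equation}
f(x)\sim q\,x^{-\alpha}e^{-x^\delta},\qquad x\to+\infty .
\label{tail}
\end{equation}
Here $\delta>1$, $q>0$, $\alpha$ is real, and $\sim$ means that the ratio tends to one. Nothing else is assumed. We write $L=\log N$ and, following PR,
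\begin{equation}
\mu=(\delta-1)\Big(\frac{\Omega}{\delta}\Big)^{\frac{\delta}{\delta-1}},
\qquad \lambda=(\delta-1)\frac{L}{\mu}.
\end{equation}
By the JE, $D_c\equiv W_c-\Delta F=\log\la e^{\Omega X}\ra$, and
\begin{equation}
B_N=D_c+L-\log Z,\qquad Z=\sum_{i=1}^N e^{\Omega X_i}.
\label{BZ}
\end{equation}

{\it Scaling limit --}
Set $\cB=D_c+L-\Omega L^{1/\delta}$. The first result of PR gives the bias to leading order in $\mu$, when $N,\Omega\to\infty$ at fixed $\lambda$. We prove it in the sharper form
\begin{equation}
\BNm=O(\log L)+
\begin{cases}
\cB, & \lambda\le1,\\
D_c-\mu, & \lambda>1.
\end{cases}
\label{REM}
\end{equation}

{\it Finite-$N$ corrections --}
Define three scales that depend on $N$ but not on $\Omega$,
\begin{equation}
a=L^{1/\delta},\quad b=\delta a^{\delta-1},\quad
s=\sqrt{\frac{\delta L}{\delta-1}},
\end{equation}
and two parameters that locate $\Omega$ relative to the transition,
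\begin{equation}
m=\frac b\Omega=\lambda^{\frac{\delta-1}{\delta}},\qquad
\theta=\frac{s}{\sqrt2}\Big(\frac1m-1\Big).
\end{equation}
With $\gamma_E$ denoting Euler's constant, the formula of PR for $\lambda\ll1$ is
\begin{equation}
\BNm\approx\cB-\frac1m\Big[\gamma_E+\frac{1-\alpha-\delta}{\delta}\log L+\log\frac q\delta\Big],
\label{EV}
\end{equation}
and their formula for $\lambda\lesssim1$ is
\begin{multline}
\BNm\approx\cB+\gamma_E-\frac1m\Big[\gamma_E+\frac{1-\alpha-\delta/2}{\delta}\log L\\
+\frac12\log\frac{\pi q^2}{2\delta(\delta-1)}+\theta^2+\log\erfc\theta\Big].
\label{crit}
\end{multline}
We show that, as $N\to\infty$, these hold with an error $o(1)$ inside the square brackets when $\lambda\to0$ and $\lambda\to1^-$, respectively, at any rate. Both are limits of one expression. Let
\begin{gather}
K=\frac q\delta\,a^{1-\alpha-\delta},\qquad
J=\Gamma(2-m)\,\frac sm\,I(\theta),\\
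I(\theta)=\int_0^\infty\! e^{-\sqrt2\theta v-v^2/2}dv
=\sqrt{\frac\pi2}\,e^{\theta^2}\erfc\theta .
\end{gather}

{\bf Theorem.} {\it Fix $R>0$ and let $N\to\infty$. Uniformly over all $\Omega$ with $\theta\ge-R$, and so in particular for all $\lambda\le1$,
\begin{equation}
\BNm=\cB+\gamma_E-\frac1m\big[\gamma_E+\log(KJ)+o(1)\big].
\label{main}
\end{equation}
Uniformly over all $\Omega$ with $\theta\le R$, and so in particular for all $\lambda\ge1$,}
\begin{equation}
\BNm=\log\frac{2}{\erfc\theta}+o(1).
\label{high}
\end{equation}

Uniformity amounts to validity along every admissible sequence of pairs $(N,\Omega)$. By passing to a subsequence, we may therefore assume that $\theta$ has a limit in $[-\infty,+\infty]$. All bounds below are meant for large $N$, and $C$ denotes constants independent of $N$. We prove Eq.~(\ref{main}) first, so for now the limit of $\theta$ is not $-\infty$, and $m<2$.

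{\it Reduction to a maximum --}
Let $G,G_1,\dots,G_N$ be Gumbel variables, independent of each other and of the $X_i$. Thus $\Pr(G\le t)=\exp(-e^{-t})$, $\la G\ra=\gamma_E$, and $\la e^{zG}\ra=\Gamma(1-z)$ for $z<1$. Given the $X_i$, the probability that $\max_i(\Omega X_i+G_i)\le t$ is
\[
\prod_i\exp(-e^{\Omega X_i-t})=\exp(-e^{\log Z-t}).
\]
This maximum is therefore distributed as $\log Z+G$. Put $c=\log(KJ)$ and
\[
Y_i=b(X_i-a)+mG_i-c,\qquad M=\max_iY_i .
\]
Since $b=m\Omega$, we have $\la M\ra=m(\la\log Z\ra+\gamma_E-\Omega a)-c$, and Eq.~(\ref{BZ}) gives exactly
\begin{equation}
\BNm=\cB+\gamma_E-\frac1m\big[\la M\ra+c\big].
\label{exact}
\end{equation}
It remains to show that $\la M\ra\to\gamma_E$.

{\it Shape of the tail --}
Let $Q(x)=\Pr(X>x)$ and
\begin{equation}
\phi(v)=\frac NK\,e^{sv}\,Q\Big(a+\frac{sv}{b}\Big).
\label{phi}
\end{equation}
We claim that
\begin{equation}
\phi(v)\to e^{-v^2/2},\qquad \phi(v)\le C_A\,e^{-A|v|},
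\label{shape}
\end{equation}
where the limit is uniform on bounded sets, and the bound holds for all real $v$ and any fixed $A\ge0$.

Let $\kappa=1-\alpha-\delta$, and choose $x_0$ so large that
\[
h(x)=x^\delta-\kappa\log x-\log(q/\delta)
\]
is increasing and convex for $x\ge x_0$. Setting $h(x)=h(x_0)$ for $x<x_0$ makes $h$ convex on the whole line. By Eq.~(\ref{tail}) and l'H\^opital's rule, $Qe^h\to1$ at $+\infty$. It follows that $Qe^h$ is bounded on the whole line. As $e^{h(a)}=N/K$, we can write, with $x=a+sv/b$,
\[
\phi(v)=Q(x)e^{h(x)}e^{-H(v)},\quad H(v)=h(x)-h(a)-sv .
\]
The function $H$ is convex and $H(0)=0$. Put $\epsilon=s/(ab)=s/(\delta L)$, so that $\delta(\delta-1)L\epsilon^2=1$. Uniformly for bounded $v$, we have $x=a(1+\epsilon v)\to\infty$ and
\[
H(v)=L\big[(1+\epsilon v)^\delta-1-\delta\epsilon v\big]-\kappa\log(1+\epsilon v)\to\frac{v^2}{2}.
\]
This gives the limit in Eq.~(\ref{shape}), and hence the bound for $|v|\le 2A+1$. It also gives $H(v)\ge A|v|$ at the two points $v=\pm(2A+1)$. By convexity this inequality persists for all larger $|v|$, which proves the claim.

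{\it Average over the noise --}
Let $T(t)=N\Pr(Y_1>t)$. Conditioning on $G_1$ and using Eq.~(\ref{phi}), we find
\begin{gather}
T(t)=N\Big\la Q\Big(a+\frac{c+t-mG}{b}\Big)\Big\ra
=e^{-t}\rho\Big(\frac{c+t}{s}\Big),\label{T}\\
\rho(\eta)\equiv J^{-1}\big\la e^{mG}\phi(\eta-mG/s)\big\ra .\nonumber
\end{gather}
We check three facts: {\it i}) $\log J=O(\log s)$; {\it ii}) $\rho(\eta)\le Ce^{A|\eta|}$ for some fixed $A$ and all $\eta$; {\it iii}) $\rho(\eta)\to1$ whenever $\eta\to0$ as $N\to\infty$.

Suppose first that $\theta\to+\infty$. Then $m<1$ and $I(\theta)\sim1/(\sqrt2\theta)$, so that
\begin{equation}
J\sim\frac{\Gamma(2-m)}{1-m}=\Gamma(1-m)=\la e^{mG}\ra .
\label{Jlow}
\end{equation}
The right side lies between $1$ and $1/(1-m)=1+s/(\sqrt2\theta)$, which gives {\it i}). Up to a factor tending to one, $\rho(\eta)$ is the average of $\phi(\eta-mG/s)$ when the law of $G$ is reweighted by $e^{mG}/\la e^{mG}\ra$. Since $\phi\le C$, this gives {\it ii}) with $A=0$. The reweighted average of $e^{\pm mG/s}$ is
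\[
\frac{\Gamma(1-m\mp m/s)}{\Gamma(1-m)}\to1,
\]
because $m/s=o(1-m)$ and $\Gamma(z)=\Gamma(1+z)/z$. The reweighted average of $\cosh(mG/s)$ thus tends to one, so $mG/s\to0$ in probability under that law. Now {\it iii}) follows from Eq.~(\ref{shape}).

Suppose next that $\theta$ has a finite limit. Then $m\to1$ and $J\sim sI(\theta)$, which gives {\it i}). Inserting the Gumbel density and substituting $G=sv/m$ yields
\[
\rho(\eta)=\frac{s}{mJ}\int_{-\infty}^{\infty}\!e^{-\sqrt2\theta v}\exp(-e^{-sv/m})\,\phi(\eta-v)\,dv .
\]
For a fixed $A\ge1+\sqrt2\sup|\theta|$, the integrand is at most $Ce^{A|\eta|-|v|}$, which gives {\it ii}). Its middle factor tends to $1$ for $v>0$ and to $0$ for $v<0$. By dominated convergence the integral is $I(\theta)+o(1)$ when $\eta\to0$, which gives {\it iii}).

Since $K$ is a constant times a power of $s$, fact {\it i}) implies $c=O(\log s)$. Equation (\ref{T}), with {\it ii}) and {\it iii}), then shows that
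\begin{align}
T(t)&\le Ce^{-t/2} &&\text{for all } t\ge0,\label{Tup}\\
T(t)&\sim e^{-t} &&\text{uniformly for } |t|\le r\equiv\sqrt s .\label{Tlim}
\end{align}

{\it Mean of the maximum --}
By independence and Eq.~(\ref{Tlim}), $\Pr(M\le t)=[1-T(t)/N]^N\to\exp(-e^{-t})$. We pass to the limit in
\[
\la M\ra=\int_0^\infty\!\Pr(M>t)\,dt-\int_0^\infty\!\Pr(M\le-t)\,dt .
\]
The first integrand is at most $T(t)$, which is bounded by Eq.~(\ref{Tup}). For $t\le r$, the second is at most $e^{-T(-t)}\le\exp(-e^t/2)$. The range $t>r$ contributes at most
\begin{multline*}
\Pr(Y_1\le-r)^{N-1}\int_r^\infty\!\Pr(Y_1\le-t)\,dt\\
\le\exp(-e^r/4)\,\la|Y_1|\ra ,
\end{multline*}
which tends to zero because $\la|Y_1|\ra=O(ab+|c|)=O(s^2)$. Dominated convergence gives $\la M\ra\to\la G\ra=\gamma_E$. By Eq.~(\ref{exact}), this proves Eq.~(\ref{main}).

{\it Critical region and $\lambda>1$ --}
Let $\theta$ have a finite limit. We use $e^{D_c}=\Omega\int e^{\Omega x}Q(x)\,dx$, substitute $x=a+sv/b$, and apply Eq.~(\ref{shape}) to get
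\begin{equation}
e^{\cB}=\frac{Ks}{m}\int_{-\infty}^{\infty}\!e^{\sqrt2\theta v}\phi(v)\,dv
\sim Ks\sqrt{2\pi}\,e^{\theta^2}.
\label{annealed}
\end{equation}
Here $1/m=1+O(1/s)$ and $c=O(\log s)$, so Eq.~(\ref{main}) reduces to $\BNm=\cB-\log(KJ)+o(1)$. Together with Eq.~(\ref{annealed}) and $J\sim sI(\theta)$, this is Eq.~(\ref{high}).

For $\theta\to-\infty$ we must show that $\BNm\to0$. The mean bias is nonnegative by Jensen's inequality. It is also nondecreasing in $\Omega$, by an argument known for directed polymers \cite{CY}. Namely, with $\bar x=\la Xe^{\Omega X}\ra/\la e^{\Omega X}\ra$,
\[
\partial_\Omega\BNm=-N\big\la(X_1-\bar x)\,e^{\Omega X_1}/Z\big\ra\ge0 .
\]
The differentiation is allowed because $|\partial_\Omega\log Z|\le\sum_i|X_i|$. For the sign, replace $X_1$ by $\bar x$ in the denominator $Z$. This can only increase the averaged quantity, and it makes the average vanish by independence.

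Now fix $u>0$ and increase $\Omega$ until $\theta=-u$. The finite case gives $\limsup\BNm\le\log[2/\erfc(-u)]$, and this bound tends to zero as $u\to\infty$. The theorem is proved.

{\it Recovery of the three formulas --}
For fixed $\lambda\le1$, Eq.~(\ref{REM}) follows from Eq.~(\ref{main}) and $c=O(\log L)$. For fixed $\lambda>1$, Eq.~(\ref{high}) gives $\BNm\to0$, so we only need $D_c-\mu=O(\log\mu)$. This is Eq.~(\ref{annealed}), whose proof does not require $N$ to be an integer, evaluated at $\log N=\mu/(\delta-1)$, where $\theta=0$ and $\cB=D_c-\mu$.

If $\lambda\to0$, then $m\to0$, and $J\to1$ by Eq.~(\ref{Jlow}). The term $\gamma_E$ outside the bracket of Eq.~(\ref{main}) equals $m^{-1}o(1)$. What remains is Eq.~(\ref{EV}), with an error $o(1)$ in the bracket.

Finally, by the definitions of $K$ and $J$, the bracket in Eq.~(\ref{crit}) is exactly
\[
\gamma_E+\log(KJ)-\log\frac{\Gamma(2-m)}{m}.
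\]
The last term vanishes as $\lambda\to1$, which proves Eq.~(\ref{crit}) with an error $o(1)$.

These ranges of validity are sharp. At fixed $0<\lambda<1$, Eqs.~(\ref{EV}) and (\ref{crit}) exceed $\BNm$ by amounts that converge to the positive constants $m^{-1}\log\Gamma(1-m)-\gamma_E$ and $m^{-1}\log[\Gamma(2-m)/m]$, respectively. Equation (\ref{main}) covers this intermediate range too. In the Gaussian case it joins the $\Gamma(1-m)$ term of Ref.~\cite{derrida} to the error-function crossover of Ref.~\cite{cook}. At $\lambda=1$, Eq.~(\ref{high}) gives $\BNm\to\log2$ for the whole class, in agreement with the limit $Z/\la Z\ra\to1/2$ in probability \cite{BKL,BBM}.

{\it Varying exponent --}
PR asked for an extension to tails with a varying exponent. The proof supplies an asymptotic one. Suppose that $Q\sim e^{-h}$, with $h$ twice continuously differentiable and $h'>0$ for large $x$. Suppose also that $\delta(x)=1+xh''(x)/h'(x)$ stays in a compact subset of $(1,\infty)$ and is uniformly continuous in $\log x$. Redefine the scales by
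\[
h(a)=L,\quad b=h'(a),\quad s=b/\sqrt{h''(a)},\quad K=1,
\]
keeping $m=b/\Omega$ and $\cB=D_c+L-\Omega a$. Then $ab=(\delta(a)-1)s^2$, so $s\to\infty$ and $s/b=o(a)$. Since $d\log h'/d\log x=\delta(x)-1$, both $h'(x)\sim h'(a)$ and $h''(x)\sim h''(a)$ when $x\sim a$. Taylor's formula again gives $H(v)\to v^2/2$, and Eq.~(\ref{shape}) follows as before. The rest of the proof used only Eq.~(\ref{shape}), $\la|X|\ra<\infty$, $ab=O(s^2)$ and $\log K=O(\log s)$. Hence Eqs.~(\ref{main}) and (\ref{high}) hold in the same ranges of $\theta$.

In summary, the bias formulas of PR follow from the Gumbel-max identity and a single estimate on the tail of the work distribution, Eq.~(\ref{shape}). The argument needs neither the solution of the REM nor any limit theorem for sums, and it controls the error for every width $\Omega$ as $N\to\infty$.

\begin{thebibliography}{99}
\bibitem{JE} C. Jarzynski, Phys. Rev. Lett. {\bf 78}, 2690 (1997).
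\bibitem{ZW} D. M. Zuckerman and T. B. Woolf, Phys. Rev. Lett. {\bf 89}, 180602 (2002).
\bibitem{gore} J. Gore, F. Ritort, and C. Bustamante, PNAS {\bf 100}, 12564 (2003).
\bibitem{PR} M. Palassini and F. Ritort, Phys. Rev. Lett. {\bf 107}, 060601 (2011); arXiv:1108.0605.
\bibitem{derrida} B. Derrida, Phys. Rev. B {\bf 24}, 2613 (1981).
\bibitem{BM} J.-P. Bouchaud and M. M\'ezard, J. Phys. A {\bf 30}, 7997 (1997).
\bibitem{BBM} G. Ben Arous, L. V. Bogachev, and S. A. Molchanov, Probab. Theory Relat. Fields {\bf 132}, 579 (2005).
\bibitem{cook} J. Cook and B. Derrida, J. Stat. Phys. {\bf 63}, 505 (1991).
\bibitem{scope} The results of Ref.~\cite{PR} proved here are its Eqs.~(4)--(6) and its scaling limit for $\lambda>1$. Our account of their original derivation follows the main text of that paper. We have not seen its Supplemental Material, and make no claim about the resummed $1/N$ approximation given only there.
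\bibitem{DM} B. Derrida and P. Mottishaw, arXiv:1410.1432.
\bibitem{BKL} A. Bovier, I. Kurkova, and M. L\"owe, Ann. Probab. {\bf 30}, 605 (2002).
\bibitem{HJ} T. Hazan and T. Jaakkola, arXiv:1206.6410, Lemma 1.
\bibitem{DS} B. Derrida and H. Spohn, J. Stat. Phys. {\bf 51}, 817 (1988).
\bibitem{breiman} L. Breiman, Theory Probab. Appl. {\bf 10}, 323 (1965).
\bibitem{CY} F. Comets and N. Yoshida, Ann. Probab. {\bf 34}, 1746 (2006).
\end{thebibliography}
\end{document}
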